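# Sharpness of the $L^\infty$-Regularity of Lagrange Multipliers for Parabolic Control Problems of Bottleneck Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bergounioux and Tröltzsch proved that semilinear parabolic control problems with bottleneck constraints and control bounds have bounded measurable Lagrange multipliers. We show that this regularity is the best possible if a bottleneck constraint and an upper control bound may be active together, even when the data are smooth and the multipliers are unique. On every smooth bounded domain, each nonnegative bounded measurable function on the lateral boundary is the unique boundary multiplier of a problem with $C^\infty$ data and a $C^\infty$ solution. The distributed multiplier can be prescribed at the same time outside a set of arbitrarily small measure, and this exception is necessary. Analytic data do not restore regularity. For a linear heat equation in a ball, with constant coefficients in the constraints and with time-independent entire functions as targets and initial value, the unique boundary multiplier can be discontinuous at every point of a time interval and violate there any given $L^1$-modulus of continuity.

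**Keywords:** parabolic equation, bottleneck problem, regularity of Lagrange multipliers, unique continuation, Baire category

**AMS subject classification.** 49K20, 49N60, 90C48

## 1 Setting of the problem

Throughout, $\Omega$ is a bounded domain of $\mathbb R^n$, $n\ge1$, and we write $\Gamma=\partial\Omega$, $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. The state is governed by

$$
\left\{\begin{aligned} y_t+Ay+d(x,t,y)&=u &&\text{in }Q,\\ \partial_{\nu_A}y+b(x,t,y)&=v &&\text{on }\Sigma,\\ y(0)&=y_o&&\text{in }\Omega .\end{aligned}\right. \tag{1.1}
$$

Problem $(\mathcal P)$ is to minimize

$$
J=\frac{\alpha_Q}{2}\|y-z_Q\|_Q^2+\frac{\alpha_\Omega}{2}\|y(T)-z_\Omega\|_\Omega^2+\frac{\alpha_\Sigma}{2}\|y-z_\Sigma\|_\Sigma^2+\frac{\alpha_u}{2}\|u\|_Q^2+\frac{\alpha_v}{2}\|v\|_\Sigma^2 ,
$$

with $L^2$-norms and nonnegative weights, subject to (1.1), the control bounds

$$0\le u\le u_b,\qquad 0\le v\le v_b, \tag{1.2}$$

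and the bottleneck constraints

$$u\le c_Q+\beta_Q\,y,\qquad v\le c_\Sigma+\beta_\Sigma\,y. \tag{1.3}$$

This is problem $(\mathcal P_2)$ of Bergounioux and Tröltzsch [4]. Since we are looking for counterexamples, we demand much more of the data than they do.

**(A1)** $\Gamma$ is of class $C^\infty$, and $Ay=-\sum\partial_{x_i}(a_{ij}\partial_{x_j}y)$ is uniformly elliptic with $a_{ij}=a_{ji}\in C^\infty(\overline\Omega)$.

**(A2)** (i) The functions $d\in C^\infty(\overline Q\times\mathbb R)$ and $b\in C^\infty(\overline\Sigma\times\mathbb R)$ are nondecreasing in $y$.

(ii) All other data are $C^\infty$ on the closures of their domains. There, $u_b,v_b,c_Q,c_\Sigma$ are positive and $\beta_Q,\beta_\Sigma$ are nonnegative.

For a feasible triplet $(\bar y,\bar u,\bar v)$, the central hypothesis of [4] is the following.

**(A3)** The functions $g_Q:=c_Q+\beta_Q\bar y$ and $g_\Sigma:=c_\Sigma+\beta_\Sigma\bar y$ have a positive lower bound.

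Put $Lp=-p_t+Ap+d_y(\bar y)p$ and $Np=\partial_{\nu_A}p+b_y(\bar y)p$. For a pair $(\mu_1,\mu_2)\in L^2(Q)\times L^2(\Sigma)$, let $p$ be the weak solution of the **adjoint equation**

$$
Lp=\alpha_Q(\bar y-z_Q)-\beta_Q\mu_1,\qquad Np=\alpha_\Sigma(\bar y-z_\Sigma)-\beta_\Sigma\mu_2,\qquad p(T)=\alpha_\Omega(\bar y(T)-z_\Omega), \tag{1.4}
$$

and set

$$\mu_3=-(p+\alpha_u\bar u+\mu_1),\qquad \mu_4=-(p+\alpha_v\bar v+\mu_2).$$

We call $\mu_1,\mu_2$ **Lagrange multipliers** if, almost everywhere,

$$\mu_1\ge0,\quad \mu_2\ge 0,\quad \mu_1(g_Q-\bar u)=0,\quad \mu_2(g_\Sigma-\bar v)=0, \tag{1.5}$$

$$
\begin{aligned}&\mu_3\ge0\ \text{ where }\bar u>0, &&\mu_3\le0\ \text{ where }\bar u<u_b,\\ &\mu_4\ge0\ \text{ where }\bar v>0, &&\mu_4\le0\ \text{ where }\bar v<v_b.\end{aligned} \tag{1.6}
$$

Condition (1.6) is the pointwise form of the usual variational inequalities.

The main result of [4], which builds on the linear theory of [3], gives multipliers in $L^\infty(Q)\times L^\infty(\Sigma)$ under (A3). More general mixed constraints were treated by Arada and Raymond [2] and by Rösch and Tröltzsch [14]. The regularity theory of [14] gives Hölder continuity of the control and of a combination of multipliers, which corresponds here to $\mu_1+\mu_3$. Hölder continuity of multipliers is obtained, under further hypotheses, by Casas and Tröltzsch [5] and by Khanh and Kien [8, 9].

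It is also known that multipliers need not be unique when active sets overlap; see Alt, Griesse, Metla and Rösch [1]. In that situation a rough multiplier may be merely a poor choice among many, and it proves nothing about the best existence theorem. One might hope that smooth data always admit *some* better multiplier. For analytic data this hope is encouraged by separated continuous linear programs, which have piecewise analytic solutions (Pullan [12]).

We disprove it with examples that satisfy (A1)–(A3) and have exactly one pair of multipliers.

- Every nonnegative function in $L^\infty(\Sigma)$ occurs as $\mu_2$. Simultaneously, $\mu_1$ can be prescribed outside a set of arbitrarily small measure (Theorem 3.1).
- There is no nonempty open subset of $Q$ on which a unique $\mu_1$ can be prescribed arbitrarily (Proposition 3.1).
- In a ball, $\mu_2$ can violate any given $L^1$-modulus of continuity, although all data are analytic and independent of time (Theorem 4.1).

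We know of no earlier results of this kind. In all the examples, the two upper bounds for a control coincide on a set of positive measure. We make no claim about generic data.

The method rests on one observation. Where both upper bounds are active, (1.6) leaves the multiplier free in an interval. Where no constraint on $u$ is active, it fixes the value of $p$. The multiplier is therefore the solution of an inverse source problem (see Isakov [7] for such problems), and a rough source has a smooth potential away from its support. In Section 3 we separate the two regions in space, and uniqueness follows from unique continuation. In Section 4 we separate them in time. The data then become analytic, but uniqueness has to be extracted from the sign conditions.

## 2 Properties of the optimality system

### 2.1 Known facts on parabolic equations

Let $W(0,T)=\{y\in L^2(0,T;H^1(\Omega)) : y_t\in L^2(0,T;H^1(\Omega)')\}$. Under (A1)–(A2) we use the following results, in both directions of time.

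**(F1)** (See [10] and [13, Section 3].) Let $a_0,b_0$ be bounded and measurable, of any sign. For $L^2$-data, the problem
$$y_t+Ay+a_0y=f,\qquad \partial_{\nu_A}y+b_0y=g,\qquad y(0)=h$$
has a unique solution in $W(0,T)$. Its norm is bounded by a constant times the norm of the data, uniformly for $a_0,b_0$ in bounded sets. Nonnegative data give $y\ge0$. If $f,g$ are bounded and $h\in C(\overline\Omega)$, then $y\in C(\overline Q)$. For bounded controls, (1.1) has a unique solution in $W(0,T)\cap C(\overline Q)$, and these solutions are uniformly bounded under (1.2).

**(F2)** (Interior regularity [10].) A bounded weak solution of $y_t+Ay=F(x,t,y)$ in an open set, with $F$ of class $C^\infty$, is $C^\infty$ in that set.

**(F3)** (Unique continuation [15].) Let $I$ be an open interval and let $a_0$ be smooth. If a smooth solution of $y_t+Ay+a_0y=0$ in $\Omega\times I$ vanishes on $B\times I$ for some ball $B\subset\Omega$, then it vanishes on $\Omega\times I$.

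### 2.2 Boundedness and sufficiency

The two lemmas of this subsection are of a standard type (compare [14]). The first shows that admitting $L^2$-multipliers changes nothing, and it locates the possible discontinuities.

**Lemma 2.1** *Assume (A1)–(A3). Then all Lagrange multipliers are bounded, and $p\in C(\overline Q)$. Moreover,*
$$\mu_1=0\ \text{ on }\{g_Q>u_b\},\qquad \mu_1=(-p-\alpha_ug_Q)^+\ \text{ on }\{g_Q<u_b\},$$
*and the analogous formulas hold for $\mu_2$.*

*Proof -* Where $\mu_1>0$ we have $\bar u=g_Q>0$, hence $\mu_3\ge0$ and $\mu_1\le-p$. The same holds on $\Sigma$. So $\mu_i=-\theta_ip$ with measurable $\theta_i\in[0,1]$. Insert this in (1.4). By (F1), $p$ is continuous, and hence the $\mu_i$ are bounded.

The first formula follows from (1.5). On $\{g_Q<u_b\}$ we have $\mu_3\le0$. If $\mu_1>0$ there, then $\mu_3=0$ and $\mu_1=-p-\alpha_ug_Q$. If $\mu_1=0$, then $-p-\alpha_ug_Q\le\mu_3\le0$. ■

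The same proof shows that the multipliers are continuous if the upper bounds in (1.2) are omitted. This is why we study the problem with both kinds of upper bound.

Let $\kappa$ be a bound for $|d_{yy}|$ and $|b_{yy}|$ as $y$ runs through an interval containing the values of all feasible states. For a linear equation we take $\kappa=0$.

**Lemma 2.2** *Assume (A1)–(A3), and let the feasible triplet $(\bar y,\bar u,\bar v)$ have Lagrange multipliers. If $\alpha_u,\alpha_v>0$ and $\alpha_Q,\alpha_\Sigma\ge\kappa\|p\|_{C(\overline Q)}$, then it is the only globally optimal solution of $(\mathcal P)$.*

*Proof -* Let $(y,u,v)=(\bar y+\delta y,\bar u+\delta u,\bar v+\delta v)$ be feasible. Put $R_d=d(y)-d(\bar y)-d_y(\bar y)\delta y$ and define $R_b$ likewise. Testing (1.4) with $\delta y$ and using (1.5), we obtain

$$
\begin{aligned}J'(\bar y,\bar u,\bar v)(\delta y,\delta u,\delta v)={}&\int_Q\big[-\mu_3\,\delta u+\mu_1(c_Q+\beta_Qy-u)-pR_d\big]\\&+\int_\Sigma\big[-\mu_4\,\delta v+\mu_2(c_\Sigma+\beta_\Sigma y-v)-pR_b\big].\end{aligned}
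$$

The first two terms in each bracket are nonnegative. Since $|R_d|,|R_b|\le\frac\kappa2\,\delta y^2$, the third terms are absorbed by the quadratic part of $J$. Thus
$$J(y,u,v)-J(\bar y,\bar u,\bar v)\ge\frac{\alpha_u}2\|\delta u\|_Q^2+\frac{\alpha_v}2\|\delta v\|_\Sigma^2 .\qquad ■$$

**Remark 2.1** In our examples $\bar u$ and $\bar v$ have positive lower bounds. The linearized Slater condition (3.2) of [4] then holds as well. Indeed, let $z$ solve the linearized equation with $z(0)=0$ and controls $\beta_Qz-1$, $\beta_\Sigma z-1$. By (F1), $z\le0$. Hence $(\bar y,\bar u,\bar v)+\varepsilon(z,\beta_Qz-1,\beta_\Sigma z-1)$ satisfies (1.2) and (1.3) with a uniform margin for small $\varepsilon>0$.

## 3 Prescribed multipliers for smooth data

### 3.1 The realization theorem

**Theorem 3.1** *Assume (A1) and (A2)(i). Let $(\bar y,\bar u,\bar v)$ be any solution of (1.1) with $\bar y\in C^\infty(\overline Q)$, $\bar u>0$ on $\overline Q$ and $\bar v>0$ on $\overline\Sigma$. Let $\varepsilon,R>0$. Then there are a compact set $E\subset\overline Q$ with $|Q\setminus E|<\varepsilon$, positive weights, targets $z_\Sigma,z_\Omega$ and constraints, all satisfying (A2)(ii) and (A3), with the following property.*

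*For every pair of measurable functions $\mu_1:Q\to[0,R]$ and $\mu_2:\Sigma\to[0,R]$ with $\mu_1=0$ outside $E$, there is a target $z_Q\in C^\infty(\overline Q)$ such that*

*(i) $(\bar y,\bar u,\bar v)$ is the only globally optimal solution of $(\mathcal P)$;*

*(ii) $(\mu_1,\mu_2)$ is its only pair of Lagrange multipliers.*

*Proof -* **Step 1: the constraints.** Choose open balls $B_0\Subset B_1\Subset\Omega$ and a compact nowhere dense set $K\subset(0,T)$. Put
$$E=(\overline\Omega\setminus B_1)\times K .$$
If $B_1$ is small and $|K|$ is close to $T$, then $|Q\setminus E|<\varepsilon$. Take nonnegative smooth functions $\rho(x)$ and $\sigma(x,t)$ with $\{\rho>0\}=B_0$ and $\{\sigma=0\}=E$. Let $\beta_Q=\beta_\Sigma=\beta$ be a positive constant so small that $\bar u-\beta\bar y$ and $\bar v-\beta\bar y$ are positive. Define

$$u_b=\bar u+\rho,\qquad v_b=\bar v,\qquad c_Q=\bar u-\beta\bar y+\sigma,\qquad c_\Sigma=\bar v-\beta\bar y .$$

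Then $g_Q=\bar u+\sigma$ and $g_\Sigma=\bar v$. So the triplet is feasible and (A3) holds. The bottleneck constraints are active exactly on $E$ and on $\Sigma$.

**Step 2: the adjoint state.** Given $(\mu_1,\mu_2)$, let $\varphi$ solve
$$L\varphi=\beta\mu_1,\qquad N\varphi=\beta\mu_2,\qquad\varphi(T)=0 .$$
By (F1), $0\le\varphi\le\varphi_R$, where $\varphi_R\in C(\overline Q)$ is the solution for $\mu_1=\mu_2=R$.

We claim that $\varphi$ is $C^\infty$ on $B_1\times[0,T]$, including the end times. Extend the coefficients of $L$ and $N$ smoothly to $-1\le t\le T+1$, extend the $\mu_i$ by zero, and solve backwards from the value zero at $T+1$. The solution vanishes for $t\ge T$, so it extends $\varphi$. It solves the homogeneous equation in $B_1\times(-1,T+1)$, and (F2) proves the claim.

Fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_0$. Put $M=R+\max\bar v+1$ and
$$\psi=\bar u+(1-\chi)M-\chi\varphi,\qquad p=-(\psi+\varphi)=-\bar u-(1-\chi)(\varphi+M).$$
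Then $\psi\in C^\infty(\overline Q)$, and $|p|\le C_R:=\max\bar u+\max\varphi_R+M$.

**Step 3: the objective.** Take $\alpha_u=\alpha_v=\alpha_\Omega=1$ and $\alpha_Q=\alpha_\Sigma=\alpha:=1+\kappa C_R$. As is customary for test examples, we read the targets off the adjoint equation:

$$z_Q=\bar y+\alpha^{-1}L\psi,\qquad z_\Sigma=\bar y+\alpha^{-1}N\psi,\qquad z_\Omega=\bar y(T)+\psi(T).$$

They are smooth. Since $\chi\varphi$ vanishes near $\Sigma$ and at $t=T$, only $z_Q$ depends on $(\mu_1,\mu_2)$. Conditions (1.4) and (1.5) hold by construction. Furthermore,
$$\mu_3=(1-\chi)(\varphi+M)-\mu_1,\qquad \mu_4=\bar u+\varphi+M-\bar v-\mu_2\ge1 .$$
On $E$ we have $\chi=0$, so $\mu_3\ge1$. Outside $E$ we have $\mu_1=0$, so $\mu_3\ge0$. Finally, $\mu_3=0$ on $B_0\times(0,T)=\{\bar u<u_b\}$. This proves (1.6), and Lemma 2.2 gives (i).

**Step 4: uniqueness.** Let $(\mu_1',\mu_2')$ be any pair of multipliers, with adjoint state $p'$. By (1.5), $\mu_1'=0$ outside $E$. On $B_0\times(0,T)$ we have $0<\bar u<u_b$, so (1.6) gives $p'=-\bar u=p$ there. The difference $q=p-p'$ is continuous by Lemma 2.1 and satisfies

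$$Lq=\beta(\mu_1'-\mu_1),\qquad Nq=\beta(\mu_2'-\mu_2). \tag{3.1}$$

Let $I$ be a component of $(0,T)\setminus K$. Then $Lq=0$ in all of $\Omega\times I$, and $q=0$ on $B_0\times I$. By (F2) and (F3), $q=0$ on $\Omega\times I$. The union of these components is dense in $(0,T)$, so $q\equiv0$. The weak form of (3.1) now reads
$$\int_Q(\mu_1'-\mu_1)\zeta+\int_\Sigma(\mu_2'-\mu_2)\zeta=0\qquad\text{for all }\zeta\in C^\infty(\overline Q).$$
Test functions with compact support in $Q$ give $\mu_1'=\mu_1$. General ones then give $\mu_2'=\mu_2$. ■

**Corollary 3.1** *Fix $\Omega,T,A,d,b$ as in (A1) and (A2)(i). Consider all problems $(\mathcal P)$ with (A2)(ii) whose optimal solution is unique, satisfies (A3), and has a unique pair of multipliers. Their boundary multipliers form exactly the cone $\{\mu\in L^\infty(\Sigma):\mu\ge0\}$.*

*Proof -* One inclusion is Lemma 2.1. For the other we need one triplet as in Theorem 3.1. Choose a smooth $y_o$ with $y_o=0$ and $\partial_{\nu_A}y_o>\max|b(\cdot,\cdot,0)|$ on $\Gamma$. Since $d$ and $b$ are nondecreasing, the controls that produce $\bar y=y_o+kt$ are positive for large $k$. ■

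### 3.2 Necessity of the exceptional set

**Proposition 3.1** *Assume (A1)–(A3), and let $(\bar y,\bar u,\bar v)$ have exactly one pair of multipliers. If $\mu_1$ is continuous on an open set $O\subset Q$, then it is $C^\infty$ on a dense open subset of $O$.*

*Proof -* We show that every ball $B\subset O$ contains a ball on which $\mu_1$ is smooth. This is clear if $\mu_1\equiv0$ on $B$. Otherwise, shrink $B$ so that $\mu_1>0$ on it. Then $\bar u=c_Q+\beta_Q\bar y>0$ on $B$, and $\bar y,\bar u$ are smooth there by (F2). The function $\mu_3$ is continuous and nonnegative on $B$.

If $\mu_3\equiv0$ on $B$, then
$$Lp=\alpha_Q(\bar y-z_Q)+\beta_Q(p+\alpha_u\bar u)\quad\text{in }B.$$
By (F2), $p$ is smooth there, and so is $\mu_1=-p-\alpha_u\bar u$.

It remains to exclude the other case. In that case we may shrink $B$ until $\mu_3>0$ on $B$ and either $\beta_Q\equiv0$ or $\beta_Q>0$ on $B$. By (1.6), $\bar u=u_b$ on $B$. Take $0\ne\zeta\in C_c^\infty(B)$, and note that $L\zeta\neq0$ by (F1). Replace $(p,\mu_1)$ by
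$$(p,\ \mu_1+s\zeta)\quad\text{if }\beta_Q\equiv0,\qquad\qquad (p+s\zeta,\ \mu_1-s\,L\zeta/\beta_Q)\quad\text{if }\beta_Q>0.$$
Equation (1.4) is preserved. For small $s\neq0$, both $\mu_1$ and $\mu_3$ stay positive on the support of $\zeta$, so (1.5) and (1.6) are preserved too. This contradicts uniqueness. ■

Thus a continuous, nowhere smooth function cannot agree with a unique distributed multiplier on any nonempty open set. The set $E$ in Theorem 3.1 can neither have interior points nor full measure, even if all data are allowed to depend on $\mu_1$.

## 4 Irregular multipliers for analytic data

The construction above depends on cut-off functions. We now give one that needs none. Let $\Omega$ be the unit ball of $\mathbb R^n$; for $n=1$, "radial" means even. Take $T=4$ and consider the following case of $(\mathcal P)$:

$$
\left\{\begin{aligned}&\min\ \tfrac12\|y-z_Q\|_Q^2+\tfrac12\|y(4)-z_\Omega\|_\Omega^2+\tfrac12\|u\|_Q^2+\tfrac12\|v\|_\Sigma^2,\\
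&y_t-\Delta y+y=u,\qquad\partial_\nu y+1=v,\qquad y(0)=y_o,\\
&0\le u\le U,\qquad u\le 20+\beta y,\\
&0\le v\le1,\qquad\ v\le(1-\beta U)+\beta y .\end{aligned}\right. \tag{4.1}
$$

Here $U$ and $\beta\in(0,1]$ are constants, and $z_Q,z_\Omega,y_o$ depend on $x$ only. In this section $C$ denotes constants that depend only on $n$.

### 4.1 A family of problems indexed by sets

Let $\mathcal S$ be the space of measurable subsets of $(3,4)$, modulo null sets, with the distance $|S\triangle S'|$. It is complete, and finite unions of intervals are dense in it. We shall attach a problem (4.1) to each $S\in\mathcal S$.

Write $H=1-\Delta$ and $\Sigma_1=\Gamma\times(1,4)$. For $\mu\in L^2(\Sigma_1)$, let $P[\mu]$ solve

$$-P_t+HP=0\ \text{ in }\Omega\times(1,4),\qquad\partial_\nu P=\beta\mu,\qquad P(4)=10e^3 . \tag{4.2}$$

Thus $P[0]=10e^{t-1}$. Define the closed convex set
$$\mathcal M=\{\mu\in L^2(\Sigma_1):\ 0\le\mu\le P[\mu]-1\}.$$

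If $\mu\in\mathcal M$, then $\partial_\nu P[\mu]=\beta\theta\,(P[\mu]-1)$ with a measurable $\theta\in[0,1]$. The function $G=10e^3\exp\big(n(4-t)+|x|^2/2\big)$ satisfies
$$-G_t+HG=(1-|x|^2)G\ge0,\qquad \partial_\nu G=G,\qquad G(4)\ge10e^3.$$
Hence $P[\mu]\le G$ by (F1). So $\mathcal M$ is bounded in $L^\infty(\Sigma_1)$ by a constant $C$, and it is weakly compact in $L^2(\Sigma_1)$.

For $S\in\mathcal S$, let $P_S$ solve (4.2) with the boundary condition replaced by $\partial_\nu P=\beta\,\mathbf 1_S(t)(P-1)$. By (F1), $P_S$ is radial and $P_S\ge10e^{t-1}$. Put

$$\mu_S=\mathbf 1_S\,(P_S-1)\big|_{\Sigma_1},$$

and extend $\mu_S$ by zero to $t<1$. It depends on $t$ only, it belongs to $\mathcal M$, and $P_S=P[\mu_S]$. Moreover,

$$\mu_S\ge1\ \text{ on }S,\qquad\mu_S=0\ \text{ outside }S. \tag{4.3}$$

The difference $P_{S'}-P_S$ solves a Robin problem with boundary source $\beta(\mathbf 1_{S'}-\mathbf 1_S)(P_S-1)$. Therefore

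$$\|P_{S'}-P_S\|_{W(1,4)}\le C\beta\,|S\triangle S'|^{1/2}. \tag{4.4}$$

Finally, set
$$\Lambda(S)=\{\mu\in\mathcal M:\ P[\mu](\cdot,1)=P_S(\cdot,1)\}.$$

**Proposition 4.1** *There is $\beta>0$, depending only on $n$, with the following property. For every $S\in\mathcal S$ there are a constant $U$ and entire functions $z_Q,z_\Omega,y_o$ of $x$ such that the resulting problem (4.1), denoted by $(\mathcal P_S)$, satisfies (A1)–(A2) and:*

*(i) It has a unique optimal solution, and (A3) holds for it. The control $\bar u\ge2$ is Lipschitz continuous, $\bar v\equiv1$, and $\bar y=\bar u=U$ for $t\ge1$.*

*(ii) $(0,\mu_S)$ is a pair of Lagrange multipliers.*

*(iii) Every pair of multipliers satisfies $\mu_1=0$, $\mu_2=0$ for $t<1$, and $\mu_2|_{\Sigma_1}\in\Lambda(S)$.*

*Proof -* **Step 1: expansions.** Let $f_k$ be the $L^2$-normalized radial Neumann eigenfunctions of $H$, with eigenvalues $\lambda_k\ge1$. The quotient $f_k(x)/f_k(0)$ is the mean of $\cos(\sqrt{\lambda_k-1}\;x\cdot\xi)$ over $|\xi|=1$. Elliptic regularity gives $|f_k(0)|\le C\lambda_k^n$. Hence $f_k$ is entire, and

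$$|f_k(z)|\le C\lambda_k^n\,e^{\sqrt{\lambda_k}\,|z|},\qquad z\in\mathbb C^n .$$

Also $\sum_k e^{-\lambda_k/2}<\infty$. It follows that, for fixed $m$, a series in the $f_k$ with coefficients $O(\beta\lambda_k^me^{-\lambda_k})$ converges locally uniformly on $\mathbb C^n$. Its sum is entire, can be differentiated termwise, and is $O(\beta)$ on $\overline\Omega$. All series below, and the derivatives of them that we use, are of this kind.

Since $\mu_S=0$ for $t<3$, estimate (4.4) with $S'=\emptyset$ gives

$$P_S(\cdot,t)=10e^{t-1}+\sum_kb_k\,e^{\lambda_k(t-1)}f_k\quad(1\le t\le2),\qquad|b_k|\le C\beta\,|S|^{1/2}e^{-2\lambda_k}. \tag{4.5}$$

For $0\le t\le1$ define

$$\eta=5\big(\cosh(\sqrt2\,(1-t))-1\big)+\sum_k\frac{\lambda_kb_k}{1+\lambda_k^2}\Big(\cosh\big(\sqrt{1+\lambda_k^2}\,(1-t)\big)-1\Big)f_k .$$

The coefficients are $O(\beta e^{-\lambda_k})$, because $\sqrt{1+\lambda_k^2}\le\lambda_k+1$. Termwise differentiation shows that

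$$\eta_{tt}=(H^2+1)\eta+HP_S(\cdot,1),\qquad\eta(\cdot,1)=\eta_t(\cdot,1)=0. \tag{4.6}$$

**Step 2: the data and the solution.** Let $U$ be the constant value of $P_S(\cdot,1)$ on $\Gamma$, and put $\psi=U-P_S(\cdot,1)$. Then $\psi$ is entire, and $\psi=\partial_\nu\psi=0$ on $\Gamma$. Define

$$z_Q=U+H\psi,\qquad z_\Omega=U+10e^3+\psi,\qquad y_o=U+\eta(\cdot,0).$$

Put $\bar v=1$ and

$$
\begin{aligned}&\bar y=U+\eta, &&\bar u=U+\eta_t+H\eta, &&p=-\bar u &&\text{for }t\le1,\\ &\bar y=U,&&\bar u=U,&&p=-(P_S+\psi)&&\text{for }t\ge1 .\end{aligned}
$$

The two definitions agree at $t=1$, the control $\bar u$ is Lipschitz continuous, and the state equation holds. For $t<1$, (4.6) and $HP_S(\cdot,1)=U-H\psi$ give
$$-p_t+Hp=\eta_{tt}-H^2\eta-U=\eta-H\psi=\bar y-z_Q .$$
For $t>1$ we have $-p_t+Hp=-H\psi=\bar y-z_Q$. Furthermore, $\partial_\nu p=-\beta\mu_S$ on $\Sigma$ and $p(4)=\bar y(4)-z_\Omega$. Thus (1.4) holds with $(\mu_1,\mu_2)=(0,\mu_S)$.

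**Step 3: the inequalities.** We have $U=10+O(\beta)$. For $0\le t\le1$, with $s=\sqrt2\,(1-t)$,

$$
\begin{aligned}\bar u&=5\,(1+\cosh s-\sqrt2\sinh s)+O(\beta),\\ \bar u_t&=5\,(2\cosh s-\sqrt2\sinh s)+O(\beta),\\ \eta_{tt}&=10\cosh s+O(\beta),\end{aligned}
$$

uniformly in $S$. The three leading terms are at least $2.2$, $7$ and $10$, respectively. Recall that $\bar u=U$ and $\eta=\eta_t=0$ at $t=1$. For small $\beta$ we obtain

$$U<20,\qquad 1-\beta U\ge\tfrac12,\qquad\text{and}\qquad 2\le\bar u<U,\quad\eta>0\quad\text{for }t<1 .$$

So the triplet is feasible, and (A2)(ii) and (A3) hold. The distributed bottleneck constraint is never active. The one on the boundary is active exactly for $t\ge1$. This gives (1.5).

It remains to check (1.6). For $t<1$ we have $\mu_3=0$ and $\mu_4=\bar u-1>0$. For $t>1$ both controls are at their upper bounds, and
$$\mu_3=P_S(\cdot,t)-P_S(\cdot,1),\qquad\mu_4=(1-\mathbf 1_S)(P_S-1)\ge0 .$$
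On $[1,2]$, (4.5) gives $\partial_tP_S\ge10-C\beta$. On $[2,4]$ we have $P_S\ge10e$, whereas $P_S(\cdot,1)\le10+C\beta$. So $\mu_3\ge0$ for small $\beta$. This proves (ii), and Lemma 2.2 gives (i).

**Step 4: other multipliers.** Let $(\mu_1,\mu_2)$ be any pair of multipliers, with adjoint state $p'$. By (1.5), $\mu_1=0$, and $\mu_2=0$ for $t<1$. On $(1,4)$, the function $-p'-\psi$ solves (4.2), so it equals $P[\mu_2]$.

Since $\bar v>0$ and $\psi=0$ on $\Gamma$, (1.6) gives $\mu_2\le P[\mu_2]-1$. Since $0<\bar u<U$ for $t<1$, it also gives $p'=-\bar u$ there. By continuity $p'(\cdot,1)=-U$, that is, $P[\mu_2](\cdot,1)=P_S(\cdot,1)$. ■

From now on $\beta$ is fixed as in Proposition 4.1.

### 4.2 Uniqueness of the multiplier

For $\mu\in\mathcal M$ put
$$r=\mu-\mathbf 1_S\,(P[\mu]-1).$$
Then $r\le0$ on $\Gamma\times S$ and $r\ge0$ elsewhere. Consequently

$$D(S,\mu):=\int_{\Sigma_1}|r|=\int_{\Sigma_1}\Big[(1-\mathbf 1_S)\,\mu+\mathbf 1_S\,(P[\mu]-1-\mu)\Big] \tag{4.7}$$

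is affine in $\mu$. By uniqueness for the Robin problem, $D(S,\mu)=0$ holds only for $\mu=\mu_S$.

The next proof tests a boundary source of one sign against eigenfunctions. This device is familiar from controllability under sign constraints; see Lohéac, Trélat and Zuazua [11].

**Lemma 4.1** *If $S$ is a finite union of intervals, then $\Lambda(S)=\{\mu_S\}$.*

*Proof -* Let $\mu\in\Lambda(S)$. The function $q=P[\mu]-P_S$ satisfies
$$-q_t+Hq=0,\qquad\partial_\nu q-\beta\mathbf 1_Sq=\beta r,\qquad q(\cdot,1)=0 .$$
Choose $1=t_0<\dots<t_m=4$ such that $\mathbf 1_S$ is constant on each interval $(t_j,t_{j+1})$. We show that $q(t_j)=0$ implies both $r=0$ on this interval and $q(t_{j+1})=0$. Induction then gives $D(S,\mu)=0$.

Let $\gamma\in\{0,\beta\}$ be the value of $\beta\mathbf 1_S$ on the interval. Let $f$ be a normalized eigenfunction, with $Hf=\lambda f$ and $\partial_\nu f=\gamma f$. Then
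$$-\frac{d}{dt}(q,f)_\Omega+\lambda\,(q,f)_\Omega=\beta\int_\Gamma rf .$$
Since $q(t_j)=0$, integration yields

$$\beta\int_{t_j}^{t_{j+1}}e^{\lambda(t_{j+1}-t)}\Big(\int_\Gamma rf\Big)\,dt=-(q(t_{j+1}),f)_\Omega . \tag{4.8}$$

There are radial eigenfunctions $f=f(\varrho)$, $\varrho=|x|$, with arbitrarily large $\lambda$. They satisfy
$$\frac{d}{d\varrho}\Big[\varrho^n\big(f'^2+(\lambda-1)f^2\big)\Big]=\varrho^{n-1}\big[(2-n)f'^2+n(\lambda-1)f^2\big].$$
Integrating and using $\int_\Omega|\nabla f|^2=\lambda-1+\gamma|\Gamma|f(1)^2$, we obtain Rellich's identity
$$|\Gamma|\,f(1)^2\,\big(\lambda-1+\gamma^2+(n-2)\gamma\big)=2(\lambda-1).$$
Thus $f(1)^2\to2/|\Gamma|$ as $\lambda\to\infty$.

The function $r$ has one sign on $\Gamma\times(t_j,t_{j+1})$, and the right-hand side of (4.8) is bounded by $\|q(t_{j+1})\|_\Omega$ in absolute value. Hence
$$\int_{t_j}^{t_{j+1}}e^{\lambda(t_{j+1}-t)}\Big(\int_\Gamma|r|\Big)\,dt$$
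stays bounded along a sequence $\lambda\to\infty$. This forces $r=0$ on the interval. Now (4.8), applied to a complete system of eigenfunctions, gives $q(t_{j+1})=0$. ■

Recall that a subset of $\mathcal S$ is **residual** if it contains a countable intersection of dense open sets. By Baire's theorem, such a subset is dense.

**Lemma 4.2** *The sets $S$ with $\Lambda(S)=\{\mu_S\}$ form a residual subset of $\mathcal S$.*

*Proof -* The complement is the union over $m\in\mathbb N$ of the sets
$$\mathcal N_m=\{S:\ D(S,\mu)\ge1/m\ \text{ for some }\mu\in\Lambda(S)\}.$$
By Lemma 4.1, $\mathcal N_m$ has empty interior. We show that it is closed.

Let $S_i\to S$ and $\mu^i\in\Lambda(S_i)$ with $D(S_i,\mu^i)\ge1/m$. Along a subsequence, $\mu^i\rightharpoonup\mu\in\mathcal M$, and hence $P[\mu^i]\rightharpoonup P[\mu]$ in $W(1,4)$. Together with (4.4), this gives $P[\mu](\cdot,1)=P_S(\cdot,1)$, so $\mu\in\Lambda(S)$. In (4.7), $\mathbf 1_{S_i}$ converges strongly in $L^2(\Sigma_1)$ and the other factors converge weakly. Therefore $D(S,\mu)\ge1/m$. ■

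### 4.3 Absence of any modulus of continuity

**Lemma 4.3** *Let $I\subset(3,4)$ be a nonempty open interval and let $\mathcal K\subset L^1(I)$ be compact. Then $\{S:\mu_S|_I\in\mathcal K\}$ is closed and has empty interior in $\mathcal S$.*

*Proof -* By (4.4), the map $S\mapsto\mu_S$ is continuous into $L^1$, so the set is closed.

Take any $S$ and an arbitrarily short interval $I'\subset I$. For $i\ge1$, divide $I'$ into $2^i$ equal intervals and let $R_i$ be the union of every second one. The sets $S_i=(S\setminus I')\cup R_i$ lie within distance $|I'|$ of $S$. By (4.3),
$$\|\mu_{S_i}-\mu_{S_j}\|_{L^1(I)}\ge|R_i\triangle R_j|=|I'|/2\qquad(i\ne j).$$
So these functions cannot all lie in $\mathcal K$. ■

**Theorem 4.1** *Let $\Omega$ be the unit ball of $\mathbb R^n$, and let $\omega:(0,1)\to(0,\infty)$ satisfy $\omega(h)\to0$ as $h\to0$. For all $S$ in a residual subset of $\mathcal S$, the problem $(\mathcal P_S)$, whose data are entire and independent of time, has $(0,\mu_S)$ as its only pair of Lagrange multipliers. Moreover, for every nonempty open interval $I\subset(3,4)$:*

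*(i) the sets $\{\mu_S=0\}$ and $\{\mu_S\ge1\}$ both meet $I$ in positive measure;*

*(ii)* $\displaystyle\ \limsup_{h\downarrow0}\ \frac1{\omega(h)}\int_{I\cap(I-h)}|\mu_S(t+h)-\mu_S(t)|\,dt=\infty .$

*Proof -* Uniqueness follows from Proposition 4.1 and Lemma 4.2. For (i) and (ii) it suffices to treat the countably many intervals $I$ with rational end points.

The sets $\{S:|S\cap I|=0\}$ and $\{S:|I\setminus S|=0\}$ are closed and have empty interior. Outside them, (i) follows from (4.3).

For $m\in\mathbb N$, let $\mathcal K_m$ consist of all $f\in L^1(I)$ with $|f|\le m$ and
$$\int_{I\cap(I-h)}|f(t+h)-f(t)|\,dt\le m\,\omega(h)\qquad\text{for }0<h<1/m .$$
This set is compact by the Kolmogorov–Riesz theorem. If (ii) fails, then $\mu_S|_I$ lies in some $\mathcal K_m$. By Lemma 4.3, this happens only for $S$ in a countable union of closed sets with empty interior. ■

By (i), no representative of the multiplier is continuous at any point of $[3,4]$, although the optimal state and both optimal controls are constant during that time. The choice $\omega(h)=1/\log(e/h)$ shows that the multiplier belongs neither to $BV(I)$ nor to any $W^{s,1}(I)$ with $s>0$. There is also a lower bound for approximation.

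**Corollary 4.1** *Let $V_1,V_2,\dots$ be finite-dimensional subspaces of $L^1(3,4)$, and let $\varepsilon_j>0$ tend to zero. For all $S$ in a residual subset of $\mathcal S$, the boundary multiplier of $(\mathcal P_S)$ is unique and*
$$\limsup_{j\to\infty}\ \varepsilon_j^{-1}\operatorname{dist}_{L^1(3,4)}(\mu_S,V_j)=\infty .$$

*Proof -* For each $m$, the set of all $f$ with $\|f\|_{L^1}\le m$ and $\operatorname{dist}(f,V_j)\le m\varepsilon_j$ for every $j$ is closed and totally bounded. Apply Lemmas 4.2 and 4.3. ■

**Remark 4.1** For $S=\emptyset$ all data of $(\mathcal P_S)$ are constants. By (4.5), the data converge to these constants, locally uniformly on $\mathbb C^n$, as $|S|\to0$. So the examples of Theorem 4.1 occur arbitrarily close to a problem with constant data.

**Remark 4.2** The function $\mu_S$ acts as a bang-bang boundary control for the adjoint equation. A related result for primal controls is due to Christof [6], who constructed an optimal bang-bang boundary control of the one-dimensional heat equation with infinitely many switching points. His construction uses a specially designed power series and is different from ours.

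**Remark 4.3** Theorem 4.1 concerns the boundary multiplier in a ball, and it does not prescribe that multiplier. We do not know whether Corollary 3.1 remains true for analytic data, or whether a unique distributed multiplier can be arbitrarily rough for such data.

## References

[1] **W. Alt, R. Griesse, N. Metla and A. Rösch**, *Lipschitz stability for elliptic optimal control problems with mixed control-state constraints*, Optimization, 59, 833–849, 2010.

[2] **N. Arada and J.P. Raymond**, *Optimal control problems with mixed control-state constraints*, SIAM J. Control Optim., 39, 1391–1407, 2000.

[3] **M. Bergounioux and F. Tröltzsch**, *Optimal control of linear bottleneck problems*, ESAIM: COCV, 3, 235–250, 1998.

[4] **M. Bergounioux and F. Tröltzsch**, *Optimal control of semilinear parabolic equations with state-constraints of bottleneck type*, ESAIM: COCV, 4, 595–608, 1999.

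[5] **E. Casas and F. Tröltzsch**, *Sparse optimal control for a semilinear heat equation with mixed control-state constraints – regularity of Lagrange multipliers*, ESAIM: COCV, 27, article 2, 2021.

[6] **C. Christof**, *A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation*, arXiv:2506.12768, 2025.

[7] **V. Isakov**, *Inverse Source Problems*, American Mathematical Society, Providence, 1990.

[8] **H. Khanh and B.T. Kien**, *Regularity of multipliers and second-order optimality conditions for semilinear parabolic optimal control problems with mixed pointwise constraints*, arXiv:2306.10295, 2023.

[9] **H. Khanh and B.T. Kien**, *Regularity of multipliers and second-order optimality conditions of KKT-type for semilinear parabolic control problems*, arXiv:2309.01368, 2023.

[10] **O.A. Ladyženskaja, V.A. Solonnikov and N.N. Ural'ceva**, *Linear and Quasilinear Equations of Parabolic Type*, American Mathematical Society, Providence, 1968.

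[11] **J. Lohéac, E. Trélat and E. Zuazua**, *Minimal controllability time for the heat equation under unilateral state or control constraints*, Math. Models Methods Appl. Sci., 27, 1587–1644, 2017.

[12] **M.C. Pullan**, *Forms of optimal solutions for separated continuous linear programs*, SIAM J. Control Optim., 33, 1952–1977, 1995.

[13] **J.P. Raymond and H. Zidani**, *Hamiltonian Pontryagin's principles for control problems governed by semilinear parabolic equations*, Appl. Math. Optim., 39, 143–177, 1999.

[14] **A. Rösch and F. Tröltzsch**, *On regularity of solutions and Lagrange multipliers of optimal control problems for semilinear equations with mixed pointwise control-state constraints*, SIAM J. Control Optim., 46, 1098–1115, 2007.

[15] **J.-C. Saut and B. Scheurer**, *Unique continuation for some evolution equations*, J. Differential Equations, 66, 118–139, 1987.
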